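# Spectral Convergence of Biclique Kernel Hypergraphs: Curvature, Arbitrary Order, and the Exact Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample limit of hypergraph spectral clustering with the Gaussian biclique kernel of Saito (2022). The existing limit theorem is pointwise, is restricted to even order, and presupposes that the biclique kernel is a heat kernel. We remove this hypothesis and prove convergence of the eigenvalues and eigenvectors that the algorithm computes. The result is uniform in the order $m\ge3$, and it covers odd orders through a clique version of the kernel. For uniform samples from a closed $d$-dimensional manifold, the limit is the Laplace–Beltrami operator plus a curvature potential of strength $1-2/m$, compressed to functions of mean zero. Among bandwidths $t\to0$ with $nt^{d/2}\to\infty$, the eigenvalues converge to this limit if and only if $(nt^2)^{-1}\int_t^1s^{-d/2}ds\to0$. We give a convergence rate and show that its sampling term is sharp.

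## 1 Introduction

Spectral clustering of real-valued data starts from a similarity graph. The usual reason to choose Gaussian weights is a limit theorem: for data on a manifold, the graph Laplacian approaches the Laplace–Beltrami operator $\Delta$ (Belkin and Niyogi 2005). Since clustering uses eigenvectors, this pointwise statement has been strengthened to convergence of the spectrum (Calder and García Trillos 2022; Cheng and Wu 2022).

Hypergraphs express similarities among more than two points. Saito (2022) models data as an $m$-uniform hypergraph, for even $m$, by a *biclique kernel*, and clusters it in $O(n^3)$ time. Theorem 1 of that paper relates the kernel to semi-definite tensors. Theorem 2 states that the associated discrete Laplacian converges pointwise to $\Delta$ for $t=n^{-1/(2+\alpha)}$, $\alpha>0$, provided that the Gaussian biclique kernel solves a heat equation. However, that theorem gives no rate and says nothing about eigenvectors. Moreover, its heat kernel hypothesis fails on closed submanifolds when $m\ge4$ (Sec. 5.1).

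This paper proves a spectral limit theorem without that hypothesis (Thm. 2). In a graph, degree normalization cancels the variation of the degrees. In the hypergraph it cancels only a fraction $2/m$, and the rest acts as a potential. The mean of this potential brings curvature into the limit, and its fluctuation determines the admissible bandwidths.

We make four contributions. i) We extend the model to every order, keeping its semi-definiteness and its fast contraction. ii) We find the pointwise limit of Saito's Laplacian and the exact condition for convergence to it. iii) We prove convergence of eigenvalues and eigenvectors, with rates that are uniform in $m$. iv) We prove that the bandwidth condition for the eigenvalues is necessary, and that uniform sampling cannot be dropped. *The proofs are collected in the Appendix.*

## 2 Related Work

This section places our results among the known limit theorems. For graphs, Calder and García Trillos (2022) and Cheng and Wu (2022) give spectral convergence rates. Bae and Polonik (2026) give first-order expansions for Gaussian weights when $nt^{d/2+2}\gtrsim\log(1/t)$. These results concern $m=2$, where no potential appears. Wahl (2024) and Stankewitz and Wahl (2026) study kernel matrices by relative perturbation in a reproducing kernel Hilbert space, and we adopt this viewpoint.

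For hypergraphs, Weihs, Bertozzi, and Thorpe (2025) and Shi (2026) obtain continuum limits when all vertices of an edge are close together. A biclique edge is heavy as soon as one pair across its two halves is close, so those results do not apply. We know of no earlier spectral limit theorem for this model.

Several of our ingredients are known. The curvature term in the expansion of the Gaussian kernel appears in Coifman and Lafon (2006) and Smolyanov, von Weizsäcker, and Wittich (2007). Chakraborty and Luh (2026) show, for band random graphs on a cycle, that degree fluctuations act as a potential and shift the top eigenvalues. Shi, Belkin, and Yu (2009) relate kernel eigenvectors to regions of high density. The trial function in our lower bound is the usual first-order corrector of homogenization theory.

## 3 Tensors and Uniform Hypergraphs

This section fixes notation. We represent a weighted $m$-uniform hypergraph on points $x_1,\dots,x_n$ by an $m$-order tensor $\mathcal K$, and we allow repeated vertices in an edge. Summing $\mathcal K$ over all but two modes gives a *contracted matrix* $K^{(m)}$. Let $D$ be the diagonal matrix of its row sums. Hypergraph spectral clustering uses the top eigenvectors of $D^{-1/2}K^{(m)}D^{-1/2}$ (Ghoshdastidar and Dukkipati 2015; Saito 2022).

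Let $\mu_n$ be the empirical measure of the points, and write $\mu_n(h)=\int h\,d\mu_n$. We regard vectors as elements of $L^2(\mu_n)$, with inner product $\langle\cdot,\cdot\rangle_n$. We put $(u\otimes v)w=\langle v,w\rangle_nu$.

## 4 Formulation of Multi-way Similarity

This section extends the biclique kernel to every order and computes its contraction.

### 4.1 Pattern Kernel and Tensor Semi-definiteness

A *pattern* is a simple $\ell$-regular graph $F$ on $\{1,\dots,m\}$ with $\ell\ge1$. It has $|F|=m\ell/2$ edges. For a symmetric base function $\kappa$, define

$$\kappa^F(y_1,\dots,y_m):=\sum_{\{a,a'\}\in F}\kappa(y_a,y_{a'}),\qquad \mathcal K_{i_1\dots i_m}:=\kappa^F(x_{i_1},\dots,x_{i_m}).\tag{1}$$

The complete bipartite graph with equal parts gives the biclique kernel. The complete graph gives a fully symmetric *clique kernel*, which exists for odd $m$ as well.

**Proposition 1.** *The function $\kappa$ is positive semi-definite if and only if $\sum\mathcal K_{i_1\dots i_m}v_{i_1}\cdots v_{i_m}\ge0$ for all finite point sets and all $v$ with $\sum_iv_i\ge0$. For even $m$ the restriction on $v$ can be omitted.*

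This elementary observation extends Saito's Theorem 1 to symmetric tensors and to odd orders.

### 4.2 Contraction of Pattern Kernel

We form $K^{(m)}$ by keeping two modes that are adjacent in $F$. For the biclique this is Saito's gram matrix. Assume that $\kappa$ takes positive values, and put

$$Ku(x):=\mu_n(\kappa(x,\cdot)u),\quad \delta:=K1,\quad\bar\delta:=\mu_n(\delta),\quad\eta:=\delta-\bar\delta,$$

$$\theta:=1-\frac2m,\qquad\beta:=1-\frac{2\ell}m,\qquad B:=(1-\theta)\delta+\theta\bar\delta.\tag{2}$$

**Lemma 1.** *The matrix $K^{(m)}$ is computable in $O(n^2)$ operations. With $u_0:=(B/\bar\delta)^{1/2}$,*

$$D^{-1/2}K^{(m)}D^{-1/2}=u_0\otimes u_0+\frac R{|F|},\qquad R:=B^{-1/2}\Bigl(K-\frac{\delta\otimes\delta}{\bar\delta}+\beta\frac{\eta\otimes\eta}{\bar\delta}\Bigr)B^{-1/2},\tag{3}$$

*and $Ru_0=0$.*

For the biclique, $\beta=0$. In that case $R$ is the modularity matrix (Newman 2006) normalized by regularized degrees (Qin and Rohe 2013).

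We denote the eigenvalues of the left side of Eq. (3) by $1=\nu_0>\nu_1\ge\nu_2\ge\cdots$, and corresponding orthonormal eigenvectors by $u_0,u_1,\dots$.

## 5 Heat Kernels and Spectral Clustering

This section states the limit theorems. Let $\mathcal M$ be a smooth, closed, connected submanifold of a Euclidean space, of dimension $d\ge1$. Let $\mu$ be its normalized volume, and take the sign convention $\Delta\ge0$. Except in Sec. 5.3, the $x_i$ are independent with law $\mu$. The base kernel is

$$G(x,y):=\mathrm{vol}(\mathcal M)(4\pi t)^{-d/2}e^{-|x-y|^2/4t}.$$

Its constant factor has no effect on Eq. (3). **We always assume that $t=t_n\to0$ and $N:=nt^{d/2}\to\infty$.** The second condition says that the number of effective neighbors of a point diverges.

Put $Tg(x):=\mu(G(x,\cdot)g)$, and let $\mathrm{II}$ be the second fundamental form. For smooth $g$,

$$Tg=g+t(Wg-\Delta g)+O(t^2),\qquad W:=\tfrac12|\mathrm{II}|^2-\tfrac14|\mathrm{tr}\,\mathrm{II}|^2.\tag{4}$$

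For a curve, $W$ is a quarter of the squared curvature. We write $W^\circ:=W-\mu(W)$.

### 5.1 Revisiting Pointwise Convergence

Fix $m=2r\ge4$. For $y,z\in\mathcal M^r$, let $H_t^{(m)}(y,z):=\sum_{a,a'}G(y_a,z_{a'})$. Saito's discrete Laplacian is

$$L^{(m)}_{t,n}f(y):=\sum_{z\in\{x_1,\dots,x_n\}^r}H_t^{(m)}(y,z)\Bigl(\frac{f(y)}r-f(z)\Bigr).\tag{5}$$

It is applied to $f(y)=\sum_ag(y_a)$, where $g$ is smooth and $\mu(g)=0$.

As $t\to0$, the integral operator of $H_t^{(m)}$ multiplies such functions by $r$, whereas it multiplies constants by $r^2$. Hence no multiple of $H_t^{(m)}$ is the heat kernel of $\mathcal M^r$. The next theorem needs no such hypothesis. We normalize by $n^r$, the number of terms in Eq. (5), where the original statement has $n$.

**Theorem 1.** *Fix distinct points $y_1,\dots,y_r$ such that the numbers $g_a:=g(y_a)-f(y)/r$ are not all zero. Then*

$$\frac{L^{(m)}_{t,n}f(y)}{rtn^r}=\Delta f(y)-\sum_aW(y_a)g_a+O(t)+\frac{Z_n}{t\sqrt N},$$

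*where $Z_n$ converges in law to a centered Gaussian of variance $\mathrm{vol}(\mathcal M)(8\pi)^{-d/2}\sum_ag_a^2$. In particular, the left side converges in probability to a constant if and only if $nt^{d/2+2}\to\infty$.*

Thus the choice $t=n^{-1/(2+\alpha)}$ requires $\alpha>d/2$. The limit equals $\Delta f$ for all $f$ and $y$ only when $W$ is constant, which already fails for a noncircular ellipse.

### 5.2 Spectral Convergence for Multi-way Similarity

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto functions of mean zero. On the range of $\Pi$, define

$$S_m:=\Pi\bigl(\Delta-\theta W^\circ\bigr)\Pi.\tag{6}$$

Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. These depend on $m$ but not on $F$. Put

$$\hat\lambda_k:=\frac{1-|F|\nu_k}t,\qquad\sigma^2:=\frac1{nt^2}\int_t^1s^{-d/2}ds,\qquad\varepsilon:=\sigma^2+\frac1{t\sqrt n}.\tag{7}$$

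The following is our main result.

**Theorem 2.** *Let the order $m\ge3$ and the pattern $F$ depend on $n$ in any way. Fix $k\ge1$ and $\Gamma>0$.*

*(a) If $\sigma\to0$, then*

$$\hat\lambda_k-\lambda_k=O_P(t+\varepsilon),$$

$$\mathrm{dist}_{L^2(\mu_n)}\bigl(u_k,\ \mathrm{span}\{\phi_j:|\lambda_j-\lambda_k|\le\Gamma\}\bigr)=O_P(t+\sigma).$$

*(b) If $t=o(\varepsilon)$, there is $c>0$ such that, for all large $n$,*

$$\mathbb P\bigl(\hat\lambda_1\le\lambda_1-c\min(1,\varepsilon)\bigr)\ge c.$$

*(c) We have $\hat\lambda_j-\lambda_j\to0$ in probability for every $j$ if and only if $\sigma\to0$.*

The two thresholds compare as follows.

| Dimension | Pointwise (Thm. 1) | Eigenvalues (Thm. 2) |
|---|---|---|
| $d=1$ | $nt^{5/2}\to\infty$ | $nt^2\to\infty$ |
| $d=2$ | $nt^3\to\infty$ | $nt^2/\log(1/t)\to\infty$ |
| $d\ge3$ | $nt^{d/2+2}\to\infty$ | $nt^{d/2+1}\to\infty$ |

In every dimension, the spectrum converges at bandwidths where pointwise convergence fails. For $t=n^{-1/(2+\alpha)}$ the condition is $\alpha>\max(0,d/2-1)$. On curves and surfaces this is Saito's entire range.

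Choosing $t=n^{-2/\max(8,d+4)}$ gives the eigenvalue error $O_P(n^{-2/\max(8,d+4)})$, however large $m$ is. For $d\ge4$ this is the exponent that Cheng and Wu (2022) obtain for graphs, here without a logarithmic factor.

The theorem also identifies the role of the order. Increasing $m$ raises the strength of the potential toward $1$, and $S_m=\Delta$ exactly when $W$ is constant.

### 5.3 Non-uniform Sampling

For graphs, a non-uniform density only reweights the limiting Laplacian. For $m\ge3$ it changes the leading order.

**Proposition 2.** *Fix $m\ge3$ and a pattern with $\ell\ge m/2$, such as the biclique or the clique. Sample from $\rho\mu$, where the density $\rho$ is continuous, positive and nonconstant. Assume $N/\log n\to\infty$, and put $\psi:=\rho/((1-\theta)\rho+\theta\mu(\rho^2))$. Then, for every $k\ge1$ and $c>0$, in probability,*

$$|F|\nu_k\to\max\psi>1,\qquad\mu_n\bigl(u_k^2\,1_{\{\rho\le\max\rho-c\}}\bigr)\to0.$$

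Hence $\hat\lambda_k\to-\infty$, and the nontrivial leading eigenvectors concentrate near the global modes of the density.

## 6 Conclusion

We have identified the spectral limit of biclique kernel hypergraphs, extended it to all orders, and found the exact bandwidth condition for convergence of the eigenvalues. Our lower bound has two limitations. It concerns the sampling error $\varepsilon$ and not the bias $t$. It also concerns eigenvalues only, so it does not exclude convergence of eigenvectors at smaller bandwidths. Prop. 2 suggests correcting the base kernel for the density before forming the hypergraph, and the limit of such a method remains to be studied.

# Appendix

## A Proof of Proposition 1 and Lemma 1

Each edge of $F$ contributes equally to the tensor form, so

$$\sum\mathcal K_{i_1\dots i_m}v_{i_1}\cdots v_{i_m}=|F|\Bigl(\sum_iv_i\Bigr)^{m-2}\sum_{i,j}\kappa(x_i,x_j)v_iv_j.$$

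A quadratic form that is nonnegative on an open half-space is nonnegative everywhere, by evenness and continuity. This proves Prop. 1.

For Lemma 1, sort the edges of $F$ by how many of the two retained modes they contain. This gives

$$K^{(m)}_{ij}=n^{m-2}\bigl[\kappa(x_i,x_j)+(\ell-1)(\delta(x_i)+\delta(x_j))+(|F|-2\ell+1)\bar\delta\bigr].$$

Hence $A:=n^{1-m}K^{(m)}$ satisfies $A1=\ell\delta+(|F|-\ell)\bar\delta=|F|B$. Substituting $\delta=\bar\delta+\eta$ and $B=\bar\delta+2\eta/m$, we obtain

$$A-\frac{|F|}{\bar\delta}B\otimes B=K-\bar\delta\,1\otimes1-\eta\otimes1-1\otimes\eta-\frac{2\ell}{m\bar\delta}\eta\otimes\eta=K-\frac{\delta\otimes\delta}{\bar\delta}+\beta\frac{\eta\otimes\eta}{\bar\delta}.$$

The right side annihilates $1$. Multiplying by $(|F|B)^{-1/2}$ on both sides proves the lemma. ∎

## B Details of the Gaussian Kernel

This section collects the deterministic estimates. From now on $t$ is small and $N\ge1$. Constants do not depend on $n$ or $t$. In Appendices B and D–F they do not depend on $m$ or $F$ either. The norms $\|\cdot\|_p$ refer to $\mu$. Eq. (7) implies

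$$n^{-1/2}\lesssim t\sigma,\qquad N^{-1}\lesssim t\sigma^2.\tag{8}$$

### B.1 Standard Estimates

Euclidean and geodesic distances on $\mathcal M$ are comparable. Differentiation and Gaussian integration give

$$|\nabla_x^i\nabla_y^jG|\lesssim t^{-(i+j)/2}\Bigl(1+\frac{|x-y|^2}t\Bigr)^{i+j}G,\qquad\int\Bigl(1+\frac{|x-y|^2}t\Bigr)^jG\,d\mu(y)\lesssim1.\tag{9}$$

Eq. (4) is Laplace's method in normal coordinates $y=\exp_xz$. It holds in every $C^j$ norm, uniformly for $g$ in bounded subsets of $C^\infty$. We recall the coefficient. We have $|x-y|^2=|z|^2-|\mathrm{II}(z,z)|^2/12+O(|z|^5)$, and the volume density is $1-\mathrm{Ric}(z,z)/6+O(|z|^3)$. Averaging over $z\sim\mathcal N(0,2tI)$ removes the odd terms and gives

$$W=\frac{|\mathrm{tr}\,\mathrm{II}|^2+2|\mathrm{II}|^2}{12}-\frac{\mathrm{Scal}}3.$$

The Gauss equation $\mathrm{Scal}=|\mathrm{tr}\,\mathrm{II}|^2-|\mathrm{II}|^2$ yields the stated formula. We write $\tau:=T1=1+tW+O(t^2)$.

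For functions and tensor fields, define

$$[h]_p:=\sum_{j=0}^{2d}t^{j/2}\|\nabla^jh\|_p,\qquad[h]_p^+:=[h]_p+[\nabla h]_p,\qquad q:=\frac{d+2}{d+1}.$$

The Leibniz rule and Hölder's inequality give $[gh]_p\lesssim[g]_{p_1}[h]_{p_2}$ when $1/p=1/p_1+1/p_2$.

We have $\nabla^{j+1}Th(x)=\int\nabla_x^{j+1}G\,(h(y)-h(x))\,d\mu(y)+h(x)\nabla^{j+1}\tau(x)$. So, by Eq. (9) and Hölder's inequality, for $1<p\le2$,

$$[\nabla Th]_p\lesssim t^{-1/2}\Bigl(\iint G\,|h(x)-h(y)|^p\,d\mu\,d\mu\Bigr)^{1/p}+\|h\|_p\lesssim\|\nabla h\|_p+\|h\|_p.\tag{10}$$

For the second inequality, write $y=\exp_xz$ along a minimizing geodesic. Then $|h(x)-h(y)|^p\le|z|^p\int_0^1|\nabla h(\exp_xsz)|^pds$, and $G\,d\mu(y)\lesssim t^{-d/2}e^{-c|z|^2/t}dz$. Integrate over the tangent bundle, using that the geodesic flow preserves $|z|$ and the Liouville measure.

### B.2 Coercivity in the Reproducing Kernel Hilbert Space

Let $\mathcal H\subset C^\infty(\mathcal M)$ be the reproducing kernel Hilbert space of $G$. For $f\in\mathcal H$ and $g\in L^2(\mu)$ we have $\langle f,Tg\rangle_{\mathcal H}=\mu(fg)$. Thus $T$ is positive and self-adjoint on both spaces, with the same norm. By Schur's test this norm is at most $\max\tau$.

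Choose $C_0\ge1$ with $\tau\le1+(C_0-1)t$. Put $\Lambda:=1+C_0t$ and

$$\mathfrak a(f):=t^{-1}\langle f,(\Lambda-T)f\rangle_{\mathcal H}=t^{-1}\bigl(\Lambda\|f\|_{\mathcal H}^2-\|f\|_2^2\bigr)\ge\|f\|_{\mathcal H}^2.$$

**Lemma 2.** *For $f\in\mathcal H$, we have $[f]_2^+\lesssim\mathfrak a(f)^{1/2}$ and $[f^2]_q^+\lesssim\mathfrak a(f)$.*

*Proof.* The map $\nabla^j:\mathcal H\to L^2$, composed with its adjoint, has kernel $\nabla_x^j\nabla_y^jG$. Schur's test and Eq. (9) give $t^{j/2}\|\nabla^jf\|_2\lesssim\|f\|_{\mathcal H}$ for each $j$. This bounds $[f]_2$.

Now write $\Lambda f=(\Lambda-T)f+Tf$. Since $0\le\Lambda-T\le\Lambda$, the first part satisfies

$$[\nabla(\Lambda-T)f]_2\lesssim t^{-1/2}\|(\Lambda-T)f\|_{\mathcal H}\lesssim\mathfrak a(f)^{1/2}.$$

For the second part, combine the first inequality of Eq. (10) with

$$\tfrac12\iint G\,(f(x)-f(y))^2d\mu\,d\mu=\mu\bigl(f(\tau-T)f\bigr)\le\langle f,T(\Lambda-T)f\rangle_{\mathcal H}\le\Lambda t\,\mathfrak a(f).$$

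This proves the first claim. Sobolev's inequality, applied to each $|\nabla^jf|$, gives $[f]_{2+4/d}\lesssim[f]_2^+$. Since $1/q=1/2+1/(2+4/d)$, we get $[f^2]^+_q\lesssim[f]_{2+4/d}[f]_2^+\lesssim\mathfrak a(f)$. ∎

## C Proof of Theorem 1

Expand Eq. (5), separating the terms in which $G$ and $g$ involve the same coordinate of $z$. This gives

$$\frac{L^{(m)}_{t,n}f(y)}{rn^r}=\mu_n(h_t)-(r-1)\mu_n(g)\sum_a\delta(y_a),\qquad h_t:=\sum_aG(y_a,\cdot)\Bigl(\frac{f(y)}r-g\Bigr).$$

The last term is $O_P(n^{-1/2})=o_P(N^{-1/2})$. By Eq. (4),

$$\mu(h_t)=t\Bigl(\Delta f(y)-\sum_aW(y_a)g_a\Bigr)+O(t^2).$$

We have $t^{d/2}\mu(G(y_a,\cdot)^2)\to\mathrm{vol}(\mathcal M)(8\pi)^{-d/2}$, and this mass concentrates at $y_a$. Products of kernels centered at distinct $y_a$ are exponentially small. So $t^{d/2}\mathrm{Var}_\mu(h_t)$ tends to the stated variance.

The independent summands of $\sqrt N(\mu_n-\mu)(h_t)$ are bounded by $CN^{-1/2}\to0$. Lindeberg's theorem finishes the proof. ∎

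## D Details of the Sampling Error

This section bounds the empirical measure on all smooth functions simultaneously. Put

$$\zeta:=\mu_n-\mu,\qquad\xi:=\delta-\tau,\qquad\gamma:=\bar\delta-\mu(\tau).$$

The letter $X$ denotes a nonnegative random variable, changing from line to line, each of whose moments is bounded uniformly in $n$.

We use Rosenthal's inequality in the following form. A sum of independent centered variables, each bounded by $S$ and with total variance $V$, has $L^p(\mathbb P)$ norm at most $C_p(\sqrt V+S)$. With Eq. (9), it shows that $t^{j/2}\nabla^j\xi(x)$ has $L^p(\mathbb P)$ norm $O(N^{-1/2})$, uniformly in $x$. Hence $[\xi]_p\le XN^{-1/2}$ for every finite $p$.

Let $0=\omega_0<\omega_1\le\cdots$ be the eigenvalues of $\Delta$, with orthonormal eigenfunctions $e_j$. We use the standard local Weyl bound

$$\sum_{\omega_j\le\omega}|\nabla^ie_j(x)|^2\lesssim(1+\omega)^{d/2+i}.\tag{11}$$

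For a multiplier $\Phi$, define

$$k_\Phi(x,y):=\sum_{j\ge1}\Phi(\omega_j)e_j(x)e_j(y),\qquad Z_\Phi(x):=\mu_n(k_\Phi(x,\cdot)),$$

$$V_i:=\sup_x\sum_{j\ge1}\Phi(\omega_j)^2(1+t\omega_j)^d|\nabla^ie_j(x)|^2.$$

The variable $\nabla_x^ik_\Phi(x,x_1)$ is centered and has variance at most $V_i$. By Cauchy–Schwarz and Eq. (11), it is bounded by $C(V_it^{-d/2})^{1/2}$. Since $N\ge1$, Rosenthal's inequality gives

$$\|\nabla^iZ_\Phi(x)\|_{L^p(\mathbb P)}\lesssim(V_i/n)^{1/2}.\tag{12}$$

Each single summand of $\nabla^iZ_\Phi$ obeys this bound deterministically. Therefore Eq. (12) also holds conditionally on $x_1,x_2$, uniformly in $x$.

**Lemma 3.** *Simultaneously for all smooth $h$,*

$$|\mu_n(h)|\le X[h]_q,\qquad|\zeta(h)|+|\mu(\xi h)|\le Xt\sigma[h]_q^+,\qquad|\zeta(\xi h)|+|\mu_n(\xi^2h)|\le XN^{-1}[h]_q.$$

*Proof.* Take $\Phi_1(\omega)=(1+t\omega)^{-d}$ and $\Phi_2(\omega)=\Phi_1(\omega)/\omega$. Expanding $h$ in the $e_j$ gives

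$$\zeta(h)=\mu\bigl(Z_{\Phi_1}(1+t\Delta)^dh\bigr)=\mu\bigl(\nabla Z_{\Phi_2}\cdot\nabla(1+t\Delta)^dh\bigr).$$

Sum Eq. (11) over dyadic ranges. For $\Phi_1$ we get $V_0\lesssim t^{-d/2}$. For $\Phi_2$ we get $V_1\lesssim\int_1^{1/t}\omega^{d/2-2}d\omega=nt^2\sigma^2$. By Eq. (12) and Hölder's inequality, for each fixed $p>1$,

$$|\zeta(h)|\le XN^{-1/2}[h]_p,\qquad|\zeta(h)|\le Xt\sigma[\nabla h]_p.$$

The first bound also gives $|\mu_n(h)|\le X[h]_p$. The second bound and Eq. (10) control $\mu(\xi h)=\zeta(Th)$. For the remaining claims, fix $1<p<q$ and use $[\xi^jh]_p\le XN^{-j/2}[h]_q$ for $j=1,2$. ∎

We have $\gamma=2\zeta(\tau-1)+\zeta(\xi)$ and $\eta=(\tau-\mu(\tau))+\xi-\gamma$. Lemma 3 with $h=1$ therefore gives

$$\gamma=O_P(tn^{-1/2}+N^{-1}),\qquad\bar\delta=1+O_P(t+N^{-1}),\qquad\mu_n(\eta^2)=O_P(t^2+N^{-1}).\tag{13}$$

Since $\theta\ge1/3$, we have $B\ge\theta\bar\delta\ge1/4$ with probability tending to one.

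## E Proof of Theorem 2(a)

We move the eigenproblem to $\mathcal H$, compare it with a deterministic form, and apply the min–max principle. Throughout this section $\sigma\to0$, so $\varepsilon\lesssim\sigma$ and $n^{-1/2}=o(t)$.

### E.1 Reduction to a Quadratic Form

Let $R_0$ be $R$ with $\beta$ replaced by $0$. Put $\hat L:=(1-R)/t$ and $\hat L_0:=(1-R_0)/t$. By Lemma 1, the eigenvalues of $\hat L$ are the $\hat\lambda_j$ together with $1/t$. Since $|\beta|\le1$, Eqs. (8) and (13) give

$$\|\hat L-\hat L_0\|=O_P(t+\sigma^2).\tag{14}$$

The function $\delta$ belongs to $\mathcal H$, with $\langle f,\delta\rangle_{\mathcal H}=\mu_n(f)$ and $\|\delta\|_{\mathcal H}^2=\bar\delta$. Let $\mathcal H_n:=\{f\in\mathcal H:\mu_n(f)=0\}$, and define $\mathcal J:\mathcal H_n\to L^2(\mu_n)$ by $\mathcal Jf=B^{-1/2}f$. The reproducing kernel of $\mathcal H_n$ is $G(x,y)-\delta(x)\delta(y)/\bar\delta$. Hence $\mathcal J\mathcal J^*=R_0$.

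It follows that the eigenvalues of $\hat L_0$ below $1/t$ are those of the form

$$Q_n(f):=t^{-1}\bigl(\|f\|_{\mathcal H}^2-\mu_n(f^2/B)\bigr)$$

on $\mathcal H_n$, relative to $\|\cdot\|_{\mathcal H}^2$. The map $\mathcal J$ carries the corresponding eigenspaces onto those of $\hat L_0$.

Let $b:=(1-\theta)\tau+\theta\mu(\tau)$ and $Q(f):=t^{-1}(\|f\|^2_{\mathcal H}-\mu(f^2/b))$. Since $b=1+O(t)$,

$$Q(f)\ge\mathfrak a(f)-C\|f\|^2_{\mathcal H}.\tag{15}$$

**Lemma 4.** *Uniformly over $f\in\mathcal H$, we have $|Q_n(f)-Q(f)|\le O_P(\sigma)\mathfrak a(f)$. For a deterministic sequence $f\in\mathcal H$ that is bounded in $C^\infty$, the difference is $O_P(\varepsilon)$.*

*Proof.* Put $h=f^2$. Use $B-b=(1-\theta)\xi+\theta\gamma$ in the identity

$$\frac1B=\frac1b-\frac{B-b}{b^2}+\frac{(B-b)^2}{b^2B}.$$

On the event $B\ge1/4$, we obtain

$$t\bigl(Q(f)-Q_n(f)\bigr)=\zeta(h/b)-(1-\theta)\mu(\xi h/b^2)+\mathrm{Rem},$$

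$$|\mathrm{Rem}|\lesssim|\zeta(\xi h/b^2)|+\mu_n(\xi^2h)+(|\gamma|+\gamma^2)\mu_n(h).$$

By Lemma 3 and Eqs. (8) and (13), the remainder is $O_P(t\varepsilon)[h]_q$ and the other two terms are $O_P(t\sigma)[h]_q^+$. Lemma 2 gives the first claim.

For deterministic $h$, the terms $\zeta(h/b)$ and $\mu(\xi h/b^2)=\zeta(T(h/b^2))$ are centered averages of bounded variables. They are $O_P(n^{-1/2})$, which gives the second claim. ∎

By polarization, both bounds extend to the associated bilinear forms.

### E.2 Approximate Eigenfunctions

We have $|\lambda_j-\omega_j|\le\|W^\circ\|_\infty$, and $(\Delta-\theta W^\circ)\phi_j=\lambda_j\phi_j+c_j$ with bounded constants $c_j$. By elliptic regularity, each $\phi_j$ is bounded in $C^\infty$ uniformly in $\theta$.

Fix an integer $J\ge k$, to be chosen below. For $j\le J$ put

$$\alpha_j:=\frac{\mu_n(T\phi_j)}{\mu_n(\tau)}=O_P(t),\qquad g_j:=\phi_j-\alpha_j,\qquad f_j:=Tg_j\in\mathcal H_n.$$

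Eq. (4) gives $\langle f_i,f_j\rangle_{\mathcal H}=1_{i=j}+O_P(t)$ and $\mathfrak a(f_j)=t^{-1}\mu(f_j(\Lambda-T)g_j)=O_P(1)$. It also gives

$$t^{-1}(g_j-Tg_j/b)=(\Delta-\theta W^\circ)g_j+O_P(t)=\lambda_jg_j+c_j+O_P(t),$$

uniformly on $\mathcal M$. For $w\in\mathcal H_n$, Lemmas 2 and 3 show that

$$|\mu(w)|=|\zeta(w)|\le Xt\sigma\,\mathfrak a(w)^{1/2}.\tag{16}$$

Therefore $Q(f_j,w)=\lambda_j\langle f_j,w\rangle_{\mathcal H}+O_P(t)\mathfrak a(w)^{1/2}$.

Each $f_j$ is a combination of the deterministic functions $T\phi_j$ and $\tau$, with coefficients $O_P(1)$. The two parts of Lemma 4 thus yield

$$Q_n(f_j,w)=\lambda_j\langle f_j,w\rangle_{\mathcal H}+O_P(t+\sigma)\mathfrak a(w)^{1/2}\quad\text{uniformly in }w\in\mathcal H_n,\tag{17}$$

$$Q_n(f_i,f_j)=\lambda_j1_{i=j}+O_P(t+\varepsilon).\tag{18}$$

Let $U:=\mathrm{span}(f_1,\dots,f_J)$, and let $U^\perp$ be its orthogonal complement in $\mathcal H_n$. If $w\in U^\perp$, then $\mu(\phi_jw)=\alpha_j\mu(w)$ for $j\le J$. Moreover, by Lemma 2,

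$$\sum_{j\ge1}\omega_j\mu(\phi_jw)^2\le\sum_{j\ge1}(\lambda_j+\|W^\circ\|_\infty)\mu(\phi_jw)^2\lesssim\|\nabla w\|_2^2+\|w\|_2^2\lesssim\mathfrak a(w).$$

Together with Eq. (16), this gives

$$\|w\|_{\mathcal H}^2\le\|w\|_2^2+t\,\mathfrak a(w)\le\bigl(C/\omega_{J+1}+o_P(1)\bigr)\mathfrak a(w),$$

where $C$ does not depend on $J$. By Eq. (15) and Lemma 4, we can fix $J$ so large that, with probability tending to one,

$$Q_n(w)-(\lambda_k+\Gamma)\|w\|^2_{\mathcal H}\ge\tfrac12\mathfrak a(w)\quad\text{for all }w\in U^\perp.\tag{19}$$

### E.3 Eigenvalues and Eigenvectors

By Eq. (18) on $\mathrm{span}(f_1,\dots,f_k)$, the $k$-th eigenvalue of $Q_n$ is at most $\lambda_k+O_P(t+\varepsilon)$.

For the reverse bound, take $f=v+w$ with $v\in\mathrm{span}(f_k,\dots,f_J)$ and $w\in U^\perp$. These $f$ form a subspace of codimension $k-1$. By Eqs. (17)–(19),

$$Q_n(f)-\lambda_k\|f\|^2_{\mathcal H}\ge-O_P(t+\varepsilon)\|v\|_{\mathcal H}^2-O_P(t+\sigma)\|v\|_{\mathcal H}\mathfrak a(w)^{1/2}+\tfrac12\mathfrak a(w).$$

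Since $(t+\sigma)^2\lesssim t+\varepsilon$, completing the square bounds the right side below by $-O_P(t+\varepsilon)\|f\|^2_{\mathcal H}$. The min–max principle and Eq. (14) prove the eigenvalue claim.

By Eq. (19), $Q_n$ has at most $J$ eigenvalues $\lambda'$ with $|\lambda'-\lambda_k|\le\Gamma/2$. Let $f=v+w\in U\oplus U^\perp$ be a unit eigenfunction for one of them. Testing its equation with $w$ and using Eqs. (17) and (19) gives $\mathfrak a(w)^{1/2}=O_P(t+\sigma)$. In particular $\mathfrak a(f)=O_P(1)$. Testing with $f_j$ then gives

$$(\lambda'-\lambda_j)\langle f_j,f\rangle_{\mathcal H}=O_P(t+\sigma).$$

So $f$ lies within $\mathcal H$-distance $O_P(t+\sigma)$ of the span of those $f_j$ with $|\lambda_j-\lambda_k|\le\Gamma$.

We transfer this by $\mathcal J$. The bound on the first eigenvalue gives $\|\mathcal J\|=O_P(1)$, and $\|\mathcal Jf\|_n^2=1-t\lambda'$. By Eq. (13), $\|\mathcal Jf_j-\phi_j\|_n=O_P(t+N^{-1/2})$. Hence the eigenvector claim holds for the unit eigenvectors of $\hat L_0$ with eigenvalue within $\Gamma/2$ of $\lambda_k$.

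Finally, $\|(\hat L_0-\hat\lambda_k)u_k\|_n=O_P(t+\sigma^2)$ by Eq. (14), and $\hat\lambda_k-\lambda_k=o_P(1)$. By the spectral theorem, $u_k$ is within $O_P(t+\sigma^2)$ of the span of those eigenvectors. ∎

## F Proof of Theorem 2(b) and (c)

Put $\chi:=(t\sqrt n)^{-1}$, $\bar\varepsilon:=\min(1,\varepsilon)$ and $\phi:=\phi_1$. Under the hypothesis of (b), each of $t$, $n^{-1/2}$ and $N^{-1}$ is $o(\bar\varepsilon)$.

It suffices to prove that every subsequence has a further subsequence on which (b) holds with some $c>0$. We may therefore assume that either $\chi\gtrsim\bar\varepsilon$ or $\chi=o(\bar\varepsilon)$. In both cases we construct a trial vector for $\hat L$, whose least eigenvalue is $\min(\hat\lambda_1,1/t)$.

### F.1 The Rayleigh Quotient

Define

$$\mathcal D(u):=\langle u,(\delta-K)u\rangle_n=\frac1{2n^2}\sum_{i,j}G(x_i,x_j)(u(x_i)-u(x_j))^2,$$

$$\mathcal E(u):=t^{-1}\bigl(\mathcal D(u)-\theta\mu_n(u^2\eta)\bigr).$$

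Let $u^\circ:=u-\mu_n(u)$ and $v:=B^{1/2}u^\circ$. Since $B=\delta-\theta\eta$ and $\mu_n(\eta)=0$, Eq. (3) gives

$$\langle v,\hat Lv\rangle_n=\mathcal E(u)+\frac1t\Bigl(2\theta\mu_n(u)\mu_n(u\eta)+\frac{1-\beta}{\bar\delta}\mu_n(u\eta)^2\Bigr),\tag{20}$$

$$\|v\|_n^2=\bar\delta\,\mu_n\bigl((u^\circ)^2\bigr)+(1-\theta)\mu_n\bigl((u^\circ)^2\eta\bigr).\tag{21}$$

For deterministic $h$ bounded in $C^\infty$, we claim that

$$\mu_n(h\eta)=t\mu(hW^\circ)+\zeta(h)+O(t^2)+o_P(n^{-1/2}).\tag{22}$$

We may assume $\mu(h)=0$. Let $U_n(h):=n^{-2}\sum_{i\ne j}h(x_i)G(x_i,x_j)$. As $G$ is constant on the diagonal, $\mu_n(h\eta)=U_n(h)-\zeta(h)U_n(1)$. Hoeffding's decomposition and $\iint G^2\lesssim t^{-d/2}$ give

$$U_n(h)=(1-1/n)\bigl(\mu(h\tau)+\zeta(h\tau+Th)\bigr)+O_P\bigl((nN)^{-1/2}\bigr).$$

The same decomposition gives $U_n(1)=1+o_P(1)$. Eq. (22) now follows from Eq. (4).

The kernel $G(x,y)(\phi(x)-\phi(y))^2$ has conditional means $O(t)$ and second moment $O(t^{2-d/2})$. Hence, in the same way, $\mathcal D(\phi)/t=\|\nabla\phi\|_2^2+O(t)+O_P(n^{-1/2})$. We conclude that

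$$\mathcal E(\phi)=\lambda_1-\theta\chi\sqrt n\,\zeta(\phi^2)+O(t)+o_P(\chi).\tag{23}$$

### F.2 The Case $\chi\gtrsim\bar\varepsilon$

Take $u=\phi$. By Eq. (22), the second term of Eq. (20) is $O_P(t+(nt)^{-1})=o_P(\chi)$. By Eqs. (13), (21) and (22), $\|v\|_n^2=1+o_P(\bar\varepsilon)$.

The possible functions $\phi$ form a precompact subset of $C(\mathcal M)$. Any limit has mean zero and unit norm. It vanishes somewhere because $\mathcal M$ is connected, so its square is nonconstant. Thus $\mathrm{Var}_\mu(\phi^2)$ is bounded below.

By Lindeberg's theorem, the event $\sqrt n\,\zeta(\phi^2)\ge1$ has probability bounded below. Since $\theta\ge1/3$, Eq. (23) proves (b) in this case.

### F.3 The Case $\chi=o(\bar\varepsilon)$

Here $\chi\to0$ and $\chi=o(\sigma^2)$. This forces $d\ge2$, because $\sigma\asymp\chi$ when $d=1$. Put

$$(t_+,\varpi):=\begin{cases}(1,\ \chi)&d=2,\\(2t,\ N^{-1/2})&d\ge3,\end{cases}\qquad\Phi(\omega):=\frac1t\int_t^{t_+}e^{-s\omega}ds,\qquad w:=Z_\Phi.$$

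Then $\varpi\to0$ and $\varpi=o(\sigma)$. We have $\Phi(\omega)\le t^{-1}\min(t_+,1/\omega)e^{-t\omega}$. Eqs. (11) and (12) give, for all fixed $i$ and $p$,

$$\|t^{i/2}\nabla^iw(x)\|_{L^p(\mathbb P)}\lesssim\varpi,\qquad\|t^{i/2}\nabla^{i+1}w(x)\|_{L^p(\mathbb P)}\lesssim\sigma.\tag{24}$$

These bounds also hold conditionally on $x_1,x_2$.

Take $u:=\phi(1+zw)$ with $z:=z_0\bar\varepsilon/\sigma^2$, where the constant $z_0\in(0,1)$ is chosen below. For large $n$,

$$z\le2,\qquad z\sigma^2=z_0\bar\varepsilon,\qquad z^2\sigma^2\le2z_0^2\bar\varepsilon,\qquad z\varpi=o(\bar\varepsilon).$$

For $d\ge3$, the last relation follows from $z\varpi\lesssim z\sigma\sqrt t\lesssim\sqrt{t\bar\varepsilon}$. With $h:=u^2-\phi^2=2z\phi^2w+z^2\phi^2w^2$, we have

$$\mathcal E(u)-\mathcal E(\phi)=\frac{2z}t\langle(\delta-K)\phi,\phi w\rangle_n+\frac{z^2}t\mathcal D(\phi w)-\frac\theta t\mu_n(h\eta).$$

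We estimate the three terms in turn.

*First term.* Given $x_1$, the variable $(\delta-K)\phi(x_1)$ has mean $O(t)$ and variance $O(t/N)$. By Eq. (8), $\|(\delta-K)\phi\|_n=O_P(t(1+\sigma))$. So the first term is $O_P(z\varpi(1+\sigma))=o_P(\bar\varepsilon)$.

*Second term.* Condition on $x_1,x_2$, and integrate $\nabla(\phi w)$ along a minimizing geodesic between them. By Eq. (24), the squared increment of $\phi w$ has conditional mean $O(\sigma^2|x_1-x_2|^2)$. Hence $Y_2:=2\mathcal D(\phi w)/(t\sigma^2)$ has bounded mean. The second term is at most $z_0^2\bar\varepsilon Y_2$.

*Third term.* By Eq. (24), both $[h]_q$ and $\mu_n(|h|)$ are $O_P(z\varpi)$. Insert $\eta=(\tau-\mu(\tau))-\gamma+\xi$. Lemma 3 and Eqs. (8) and (13) give

$$t^{-1}\mu_n(h\eta)=t^{-1}\mu(h\xi)+O_P\bigl(z\varpi(1+\sigma^2)\bigr).$$

Also $[\phi^2w^2]_q^+=O_P(\sigma\varpi)$, so Lemma 3 gives $z^2\mu(\phi^2w^2\xi)/t=O_P(z^2\sigma^2\varpi)$. Both errors are $o_P(\bar\varepsilon)$. Therefore

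$$t^{-1}\mu_n(h\eta)=2z_0\bar\varepsilon Y_1+o_P(\bar\varepsilon),\qquad Y_1:=\frac{\mu(\phi^2w\xi)}{t\sigma^2}.\tag{25}$$

Lemma 3 and Eq. (24) show that $\mathbb EY_1^2\lesssim1$. To bound the mean of $Y_1$ from below, let $P_s$ be the heat kernel of $\mathcal M$ relative to $\mu$. It is positive, and $P_s(x,y)\ge cs^{-d/2}$ when $|x-y|^2\le s\le1$ (Li and Yau 1986). Since $k_\Phi=t^{-1}\int_t^{t_+}(P_s-1)\,ds$,

$$\mathbb E[w(x)\xi(x)]=\frac1{nt}\int_t^{t_+}\bigl(\mu(P_s(x,\cdot)G(x,\cdot))-\tau(x)\bigr)ds\ge\frac1{nt}\int_t^{t_+}(c's^{-d/2}-2)\,ds\gtrsim t\sigma^2.$$

Thus $\mathbb EY_1\gtrsim1$. By the Paley–Zygmund and Markov inequalities, there are constants $0<c_1<1<C_1$ with

$$\mathbb P(Y_1\ge c_1,\ Y_2\le C_1)\ge c_1.$$

Neither $Y_1$ nor $Y_2$ depends on $z_0$, so we may choose $z_0=c_1/(3C_1)$. On this event, Eq. (23) and $\theta\ge1/3$ give

$$\mathcal E(u)\le\lambda_1-\tfrac13z_0c_1\bar\varepsilon+o_P(\bar\varepsilon).$$

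It remains to check the other terms of Eqs. (20) and (21). We have $\mu_n(u)=O_P(n^{-1/2}+z\varpi)=o_P(\bar\varepsilon)$, and likewise $\mu_n(u^2)=1+o_P(\bar\varepsilon)$. The argument for Eq. (25) also gives $\mu_n(z\phi w\eta)=O_P(t\bar\varepsilon)$. With Eq. (22) and $n^{-1/2}=o(t)$, we conclude that $\mu_n(u\eta)$ and $\mu_n(u^2\eta)$ are $O_P(t)$.

Hence the second term of Eq. (20) is $o_P(\bar\varepsilon)$, and $\|v\|_n^2=1+o_P(\bar\varepsilon)$. This proves (b).

For (c), sufficiency is (a). If $\sigma\not\to0$, pass to a subsequence on which $\sigma$ is bounded below. There $t=o(\varepsilon)$ and $\bar\varepsilon$ is bounded below, so (b) shows that $\hat\lambda_1-\lambda_1$ does not tend to zero in probability. ∎

## G Proof of Proposition 2

We have $T\rho\to\rho$ uniformly. Bernstein's inequality, conditionally on $x_i$, and a union bound give $\max_i|\delta(x_i)-\rho(x_i)|=o_P(1)$. Hence $\bar\delta\to\mu(\rho^2)$, and $\delta/B\to\psi$ uniformly on the sample, in probability. Since $\max\rho>\mu(\rho^2)$, we have $\max\psi>1$.

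Because $\beta\le0$ and $\mathcal D\ge0$, the operator inequalities $R\le B^{-1/2}KB^{-1/2}\le\delta/B$ hold. Thus

$$|F|\nu_k\le\mu_n(\psi u_k^2)+o_P(1)\le\max\psi+o_P(1).\tag{26}$$

Fix a small $c'>0$. Choose $k+2$ nonzero smooth functions with disjoint supports in $\{\psi>\max\psi-c'\}$. On their span, $\mathcal D(u)=O_P(t)\|u\|_n^2$, and therefore

$$\langle u,Ku\rangle_n\ge(\max\psi-c'-o_P(1))\langle u,Bu\rangle_n.$$

The matrix $R$ differs from $B^{-1/2}KB^{-1/2}$ by a matrix of rank at most two. By the min–max principle, $|F|\nu_k\ge\max\psi-c'-o_P(1)$.

Since $c'$ is arbitrary, Eq. (26) shows that both $|F|\nu_k$ and $\mu_n(\psi u_k^2)$ tend to $\max\psi$. The concentration claim follows because $\psi$ is a strictly increasing function of $\rho$. ∎
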